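# How Much Can Repartitioning Help? Exact Limits for Block-Separable Learning on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In a block-separable method, each of $K$ workers reads one block of data columns per round. Mendler-Dünner and Lucchi showed that redrawing the blocks in every round can make block-diagonal preconditioning much faster. We determine how much of this gain remains once the method itself is optimized.

For high-dimensional ridge regression with Gaussian columns and random labels, we compute the least error attainable in $T$ rounds, for every sequence of blocks. Local computation is unlimited, messages are arbitrary, and the shared memory is slightly more than linear in the dimension. For balanced partitions the answer does not depend on the sequence, so repartitioning saves no rounds. For unequal or overlapping blocks, $2T-1$ static rounds match any $T$ rounds with repartitioning, and this is tight. The proof rests on a number-on-the-forehead lower bound for products of random matrices.

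## 1 Introduction

Suppose that $K$ workers with a shared memory are to solve

$$\min_x\; f(x)=\tfrac12\langle x,Hx\rangle-\langle c,x\rangle,\qquad H=A^\top A+\lambda I,\quad A\in\mathbb R^{m\times n}.\tag{1}$$

This is the dual of ridge regression, with the columns of $A$ as examples and $c$ as labels. To keep the tasks separate, each worker reads only one block of columns per round.

Mendler-Dünner and Lucchi (2020) analyze the iteration $x\leftarrow x-\frac1K H_{\mathcal P}^{-1}\nabla f(x)$, where $H_{\mathcal P}$ is the block-diagonal part of $H$ under a partition $\mathcal P$. They prove the contraction factor $1-\rho$ with

$$\rho=\tfrac1K\lambda_{\min}\big(\mathbb E[H_{\mathcal P}^{-1}]H\big).\tag{2}$$

Drawing a new partition in every round, called *repartitioning*, can raise $\rho$ by orders of magnitude.

One may hope for further gains from momentum, better local models, optimized partitions or richer messages. However, a method with a static partition can use these devices too. The value of repartitioning is therefore the gap between the best method that has it and the best method that does not.

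We compute this gap for Gaussian data. The data distribution enters through a single number $\theta\in(0,1)$. The sequence of blocks enters through its *reach* $D$, the length of a random list of columns that the workers can traverse in $T$ rounds. We prove that the optimal relative squared error is $\mathbb E[\theta^D]$. This has three consequences.

1. All sequences of balanced partitions have the same optimal error,
$$\Big(\frac{(K-1)\theta}{K-\theta}\Big)^T.$$
This holds even on instances where (2) favors repartitioning by an arbitrarily large factor.
2. With unequal or overlapping blocks, repartitioning can help. At best it reduces $2T-1$ rounds to $T$.
3. At condition number $\kappa$, error $\epsilon$ requires $\Omega(\sqrt\kappa\log(1/\epsilon)/\log K)$ rounds, even if every worker reads a new 99% of the columns in every round.

The blocks may be optimized with full knowledge of $A$. They may also be chosen adaptively during the run, provided that there are enough right-hand sides or that columns move in large enough buckets. All results concern the limit $n\to\infty$ with $K$ and $T$ fixed.

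## 2 Background

### 2.1 Distributed Optimization

Block-separable methods such as CoCoA (Smith et al., 2018) were designed for static partitions. Ioannou et al. (2019) added repartitioning on shared-memory machines. For serial block Gauss–Seidel, Tu et al. (2017) showed that random blocks can outperform fixed blocks by an unbounded factor, even when the fixed blocks are used with momentum. These works compare particular algorithms.

Arjevani and Shamir (2015) and Chen et al. (2017) proved $\Omega(\sqrt\kappa\log(1/\epsilon))$ round lower bounds for static partitions under a linear-span assumption. Arjevani and Shamir remove that assumption for one round and ask for assumption-free bounds for several rounds. Our bounds need neither the span assumption nor a static partition.

Assumption-free bounds are known in the matrix–vector query model (Braverman et al., 2020; Dereziński et al., 2026; Shamir, 2026). They do not apply to a worker that reads a constant fraction of the matrix.

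### 2.2 Message Passing and Multiparty Protocols

Our expansion of the solution, and the method that attains the bound, use the correction terms of approximate message passing (Bayati and Montanari, 2011). The closest algorithms are the column-wise method of Ma et al. (2017) and the partial-update methods of Rossetti et al. (2024). Celentano et al. (2020) prove that message passing is optimal among first-order methods.

The main work here is the lower bound. Under a static partition, independent blocks remain independent given the messages. Repartitioning destroys this property, because a later worker can combine a message with part of the data that produced it. The same difficulty arises in the number-on-the-forehead model (Chandra et al., 1983), which Babai et al. (1992) used to study algorithms that reread their input.

From the pointer-jumping bound of Viola and Wigderson (2009) we borrow a key idea: replicate the input that a player cannot see, and guess that player's message once for all copies. We combine it with a singular-value clipping argument that makes it apply to real matrix products.

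## 3 Model

### 3.1 Notation

We write $\langle\cdot,\cdot\rangle$ for the trace inner product, $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. We allow a fixed number $R\ge1$ of right-hand sides, so that $x,c\in\mathbb R^{n\times R}$. The usual problem is $R=1$. With $x^\star=H^{-1}c$, the error of $x$ is

$$\operatorname{err}(x)=\|x-x^\star\|^2/\|x^\star\|^2.$$

**Assumption 1.** The numbers $\lambda,\sigma>0$ and $\gamma=n/m$ are fixed. The data matrix is $A=\Sigma^{1/2}G$, where $0\prec\Sigma\preceq\sigma I$ is deterministic and $G$ has i.i.d. $N(0,1/m)$ entries. The entries of $c$ are i.i.d. $N(0,1/n)$ and independent of $G$.

Define $\alpha>0$, $Q$, $q$ and $\theta$ by

$$Q=\Sigma(I+\gamma\alpha\Sigma)^{-1},\qquad q=\frac{\operatorname{tr}Q}{m},\qquad \alpha(\lambda+q)=1,\qquad \theta=\gamma\alpha^2\,\frac{\operatorname{tr}Q^2}{m}.\tag{3}$$

The solution is unique because $\alpha(\lambda+q)$ increases from $0$ to $\infty$ with $\alpha$. It satisfies $1/(\lambda+\sigma)\le\alpha\le1/\lambda$. Since $\gamma\alpha Q\preceq I$, we have

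$$\theta\le\alpha q\le\bar\theta:=\sigma/(\lambda+\sigma)<1.$$

### 3.2 Block-Separable Methods

**Definition 1 (Schedule).** A *schedule* $\mathcal S$ consists of blocks $S_{t,k}\subsetneq[n]$, for $t\in[T]$ and $k\in[K]$, such that the blocks of each round cover $[n]$. It is *static* if the blocks do not depend on $t$. It is *balanced* if each round is a partition into blocks of size $n/K$.

> **Algorithm 1: A block-separable method with $B$ bits**
>
> 1. From $A$, but not $c$, choose a schedule and write an advice string to shared memory.
> 2. For $t=1,\dots,T$, run the workers in parallel. Worker $k$ reads $c$, the schedule, the memory written before round $t$, and the columns of $A$ in $S_{t,k}$. It appends a message to the memory.
> 3. Output $x$ as a function of $c$, the schedule and the memory.

The advice and the messages have prescribed lengths, totaling at most $B$ bits. All maps are arbitrary measurable functions. They may be randomized and may depend on $\Sigma$ and $\lambda$. Anything a worker retains between rounds counts toward $B$, since otherwise it could simply collect all of $A$.

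Up to rounding, this covers the iteration behind (2). Each worker obtains its part of the gradient from $x$ and $Ax$, and writes its updates to these two vectors. It also covers momentum and the static partition that maximizes $\rho$.

### 3.3 Reach of a Schedule

**Definition 2 (Reach).** Draw $i_1,i_2,\dots$ independently and uniformly from $[n]$. Set $D_0=0$. Let $D_t$ be the largest $j$ such that $i_{D_{t-1}+1},\dots,i_j$ all lie in a single block of round $t$. The *reach* is $D=D_T$, and the *value* of the schedule is

$$V(\mathcal S)=\mathbb E[\theta^D].$$

The expectation is over the indices only.

## 4 Convergence Analysis

We state the main result first, followed by the lemma that drives it and the extension to adaptive schedules. The proofs are in Appendix A.

### 4.1 The Optimal Error

**Theorem 1.** *Under Assumption 1, fix $K\ge2$, $T\ge1$ and $\delta>0$. There are a constant $\nu>0$ and events $\mathcal G_n$, both independent of $R$, with the following properties. The event $\mathcal G_n$ depends only on $A$, and $\Pr(\mathcal G_n)\to1$. For every fixed $R$:*

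*(a) For all large $n$, every method with $B\le n^{1+\nu}$ satisfies*
$$\Pr\big(\mathcal G_n\ \text{and}\ \operatorname{err}(x)<V(\mathcal S)-\delta\big)\le e^{-\nu Rn}.$$

*(b) For every rule that chooses $\mathcal S$ from $A$, some method with no advice and $B=O(Rn\log n)$ achieves $\operatorname{err}(x)\le V(\mathcal S)+\delta$ with probability tending to one.*

The formula has a simple interpretation. The solution is a sum of nearly orthogonal terms indexed by lists of columns. Lists of length $j$ carry a fraction $(1-\theta)\theta^{j-1}$ of its squared norm. The workers can compute the term of a list if they can traverse that list, one segment per round. The remaining terms have total weight

$$(1-\theta)\sum_{j\ge1}\theta^{j-1}\Pr(D<j)=\mathbb E[\theta^D].\tag{4}$$

Part (a) says that no encoding of the messages recovers a constant fraction of these remaining terms.

### 4.2 Products of Hidden Matrices

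Fix an integer $d$. Call a random matrix $Z$ *diffuse* if both its dimensions are at most $d$ and

$$\mathbb E\exp\langle\Theta,Z\rangle\le\exp(\|\Theta\|^2/d)\qquad\text{for every deterministic }\Theta.$$

**Lemma 2.** *Let $\omega_0,\dots,\omega_j$ be independent. Let $Z=Z(\omega_0)$ be diffuse with $h$ columns. Let $M_\ell=M_\ell(\omega_\ell)$, for $\ell\in[j]$, be diffuse matrices of compatible sizes with $\|M_\ell\|_{\rm op}\le1$.*

*Players $1,\dots,j$ act in this order. Player $\ell$ sees the earlier messages and every source except $\omega_\ell$. Each of the first $j-1$ players writes $B$ bits, and player $j$ outputs $\Theta$ with $\|\Theta\|\le a$. Then, for every integer $r\ge1$ with $hr^{j-1}\le d$,*

$$\log\mathbb E\exp\langle\Theta,M_j\cdots M_1Z\rangle\le\frac{204^j a^2}{d}+\frac{(j-1)B}{r}+j.$$

The message length is divided by $r$, which can be a power of $d$. The product therefore stays unpredictable even when each player may write many vectors.

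### 4.3 Adaptive Schedules

An *adaptive* method chooses the blocks of round $t$ from $c$ and the current memory. Suppose that its blocks are unions of fixed buckets of $b$ columns, where $b=1$ imposes no restriction.

**Corollary 3.** *If $bR\ge KT/\nu$, then every adaptive method with $B\le n^{1+\nu}$ satisfies $\operatorname{err}(x)\ge V(\mathcal S)-\delta$ with probability tending to one. Here $\mathcal S$ is the schedule it ends up using.*

In particular, a sufficiently large constant number of right-hand sides suffices to cover every adaptive rule.

## 5 Effect of Repartitioning

By Theorem 1, comparing schedules amounts to comparing their values. Proofs omitted from this section are in Appendix B.

### 5.1 Balanced Partitions

In a balanced round, the next index lies in exactly one block. Each later index lies in that same block with probability $1/K$. The increments $D_t-D_{t-1}$ are therefore i.i.d. geometric variables with mean $K/(K-1)$, whichever partitions are used.

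**Corollary 4.** *Every balanced schedule has*
$$V(\mathcal S)=\Big(\frac{(K-1)\theta}{K-\theta}\Big)^T.$$

Thus an arbitrary static balanced partition is as good as the best sequence of balanced partitions. The rate (2) behaves very differently on the same data.

**Proposition 5.** *Let $n=2Km$ and $\Sigma\succeq I$. With probability tending to one, a given static balanced partition has $\rho\le6\lambda/K$, whereas uniform balanced repartitioning has $\rho\ge1/(2K)$.*

The ratio of these rates is unbounded as $\lambda\to0$. This gain is real for the iteration behind (2). Corollary 4 shows that a method that knows $\Sigma$ can obtain all of it without moving any data.

### 5.2 Unequal and Overlapping Blocks

For general blocks, a new round can place the index that stopped the previous round in a favorable block. This gives a real but limited gain.

**Theorem 6.** *For every schedule with $T$ rounds, repeating one of its rounds $2T-1$ times gives a static schedule whose value is no larger.*

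*The number $2T-1$ cannot be reduced. Fix $T\ge2$ and $\theta$, and consider partitions into two blocks of sizes $pn$ and $(1-p)n$. As $p\to0$, some $T$-round schedule has value $O(p^T)$, while every static schedule with $2T-2$ rounds has value $\Omega(p^{T-1})$.*

### 5.3 Ill-Conditioned Data

Take $m=n$ and $\Sigma=I$. The condition number of $H$ tends to $\kappa=1+4/\lambda$. Equation (3) gives $\sqrt\kappa=2\alpha+1$ and

$$\theta=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2,$$

which is the classical conjugate gradient factor.

**Corollary 7.** *Fix $\epsilon,p\in(0,1)$. Suppose that a method with $B=n^{1+o(1)}$ and blocks of size at most $pn$ attains error $\epsilon$ on this instance with probability bounded away from zero. Then*

$$T\ge\frac{1-p}{2+\ln K}\cdot\frac{\sqrt\kappa-1}{4}\,\ln\frac1\epsilon.$$

*For balanced schedules, the first factor can be replaced by $1-1/K$.*

## 6 Conclusion

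On Gaussian data, the best error of a block-separable method is determined by the reach of its schedule. Repartitioning saves no rounds for balanced partitions, and just under half of the rounds at best for general blocks.

The result has limits. It concerns independent Gaussian columns and random labels, so it does not exclude larger gains on structured data. It does not cover adaptive schedules with one right-hand side and single-column buckets. Finally, we do not know whether the memory bound can be raised from $n^{1+\nu}$ to $o(n^2)$ under repartitioning.

## References

- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- L. Babai, N. Nisan and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *J. Comput. Syst. Sci.*, 1992.
- M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.
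- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- E. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*, 2011.
- M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.
- A. Chandra, M. Furst and R. Lipton. Multi-party protocols. *STOC*, 1983.
- Z. Chen, L. Luo and Z. Zhang. Communication lower bounds for distributed convex optimization: partition data on features. *AAAI*, 2017.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- M. Dereziński, E. Epperly and R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
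- N. Ioannou, C. Mendler-Dünner and T. Parnell. SySCD: a system-aware parallel coordinate descent algorithm. *NeurIPS*, 2019.
- Y. Ma, Y. M. Lu and D. Baron. Multiprocessor approximate message passing with column-wise partitioning. arXiv:1701.02578, 2017.
- C. Mendler-Dünner and A. Lucchi. Randomized block-diagonal preconditioning for parallel learning. arXiv:2006.13591, 2020.
- M. Mutný, M. Dereziński and A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. *AISTATS*, 2020.
- C. E. I. Redelmeier. Genus expansion for real Wishart matrices. *J. Theor. Probab.*, 2011.
- R. Rossetti, B. Nazer and G. Reeves. Linear operator approximate message passing (OpAMP). arXiv:2405.08225, 2024.
- O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
- V. Smith, S. Forte, C. Ma, M. Takáč, M. Jordan and M. Jaggi. CoCoA: a general framework for communication-efficient distributed optimization. *JMLR*, 2018.
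- S. Tu, S. Venkataraman, A. Wilson, A. Gittens, M. Jordan and B. Recht. Breaking locality accelerates block Gauss-Seidel. *ICML*, 2017.
- E. Viola and A. Wigderson. One-way multiparty communication lower bound for pointer jumping with applications. *Combinatorica*, 2009.

## Appendix A: Proofs for Section 4

Constants never depend on $n$, $R$, the method or the schedule. We use the following standard facts.

**(F1) Concentration** (Boucheron et al., 2013). An $L$-Lipschitz function $\varphi$ of i.i.d. $N(0,v)$ variables satisfies $\mathbb Ee^{\varphi-\mathbb E\varphi}\le e^{vL^2/2}$. By Bernstein's inequality, for deterministic $U$ with $\|U\|_{\rm op}=O(1)$ and fixed $\zeta>0$,
$$\Pr\big(|\langle c,Uc\rangle/R-\operatorname{tr}U/n|>\zeta\big)\le2e^{-\Omega(Rn)}.$$

**(F2) Singular values** (Davidson and Szarek, 2001). With probability at least $1-2e^{-mt^2/2}$, the singular values of an $m\times s$ matrix with i.i.d. $N(0,1/m)$ entries lie between $|1-\sqrt{s/m}|-t$ and $1+\sqrt{s/m}+t$.

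**(F3) Wick's formula to leading order** (Redelmeier, 2011). Let $W$ be an $n\times n$ product of fixed length in which $G^\top$ and $G$ alternate, separated by deterministic matrices of bounded operator norm. Up to a uniform $O(1/n)$ error, $\mathbb E\operatorname{tr}W/n$ is a sum over the non-crossing pairings of the Gaussian factors. To evaluate a pairing, repeatedly *contract* paired neighbors, replacing $G^\top UG$ or $GUG^\top$ by $(\operatorname{tr}U/m)I$, and finally take $\operatorname{tr}/n$.

**(F4) Nets** (Candès and Plan, 2011, Lemma 3.1). The set of $d_1\times d_2$ matrices of rank at most $k$ and unit Frobenius norm contains a $\frac14$-net of size at most $36^{(d_1+d_2+1)k}$.

To *clip* a matrix at $L$ is to replace each singular value $s$ by $\min(s,L)$. This is the projection onto the operator-norm ball of radius $L$, so it is odd and 1-Lipschitz. From now on $L=2+\sqrt\gamma$.

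### A.1 Expansion of the Solution

A *grouping* is a partition of $[n]$ into groups $I_g$. Let $E_g$ be the coordinate projector onto $I_g$, and put $G_g=GE_g$ and $w_g=|I_g|/n$. For a word $u=g_1\cdots g_j$, put $|u|=j$ and $w_u=\prod_\ell w_{g_\ell}$. Define

$$X_g=E_g,\qquad Y_g=G_g,\qquad X_{ug}=G_g^\top QY_u-qE_gX_u,\qquad Y_{ug}=G_gX_{ug}-\gamma w_gQY_u.\tag{5}$$

Set $x_u=\alpha(-\alpha)^{|u|-1}X_uc$ and $y_u=\alpha(-\alpha)^{|u|-1}Y_uc$.

**Lemma 8.** *Fix $J$, $N$ and $\zeta>0$. There are events $\mathcal G_n\subseteq\{\|G\|_{\rm op}\le L\}$ with $\Pr(\mathcal G_n)\to1$ such that the following holds. For each $G\in\mathcal G_n$ and each grouping with at most $N$ groups, with probability $1-O(e^{-\Omega(Rn)})$ over $c$,*

$$\big|\langle x_u,x_v\rangle/R-\mathbf 1_{u=v}\,\alpha^2\theta^{|u|-1}w_u\big|\le\zeta\qquad\text{for all }|u|,|v|\le J+1,\tag{6}$$

$$\Big\|x^\star-\sum_{|u|\le J}x_u\Big\|^2\le C\big(\bar\theta^{J-1}+N^{2J+2}\zeta\big)R.\tag{7}$$

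*The constant $C$ depends only on $\lambda,\sigma,\gamma$.*

*Proof.* **Expectations.** Start from the product
$$E_{g_j}G^\top QG\,E_{g_{j-1}}\cdots G^\top QG\,E_{g_1}.$$
Contract a set $\mathcal F$ of disjoint pairs of neighboring Gaussian factors, attach the sign $(-1)^{|\mathcal F|}$, and sum over $\mathcal F$. The result is $X_u$. With one more factor $G$ on the left, the result is $Y_u$. Indeed, distinguishing whether the leftmost factor is contracted gives exactly (5).

Apply (F3) to this expansion of $X_u^\top X_v$. Consider a non-crossing pairing of the full product, and suppose it has $k$ pairs of neighbors that lie within the $u$ part or within the $v$ part. Its total coefficient is $(1-1)^k$. If $k=0$, it has no pair within either part at all. In that case $|u|=|v|=j$ and the factors are paired from the middle outward. Evaluating this pairing gives

$$\frac1n\mathbb E\operatorname{tr}X_u^\top X_v=\mathbf 1_{u=v}\,w_u\Big(\gamma\frac{\operatorname{tr}Q^2}{m}\Big)^{j-1}+O(1/n).$$

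The same formula holds for $Y_u^\top Y_v$, because the additional middle pair $G^\top G$ contracts to $I$.

**Uniformity.** On $\{\|G\|_{\rm op}\le L\}$, these normalized traces are $O(n^{-1/2})$-Lipschitz in $G$. Clipping $G$ at $L$ changes their means by $o(1)$, by (F2). After clipping, a deviation of fixed size has probability $e^{-\Omega(n^2)}$, by (F1). A union bound over the at most $N^n$ groupings yields $\mathcal G_n$. The quadratic-form bound in (F1) then gives (6), and also its analogue for the $y_u$.

**Truncation.** Let $x^{(j)}$ and $y^{(j)}$ be the sums of $x_u$ and $y_u$ over words of length $j$, with $y^{(0)}=0$. By (5),

$$x^{(1)}=\alpha c,\qquad y^{(j)}=Gx^{(j)}+\alpha\gamma Qy^{(j-1)},\qquad x^{(j+1)}=-\alpha\big(G^\top Qy^{(j)}-qx^{(j)}\big).$$

Let $\bar x$ and $\bar y$ be the sums over $j\le J$. Sum the second identity and use $\Sigma(I-\alpha\gamma Q)=Q$ to get
$$Q\bar y=\Sigma G\bar x-\alpha\gamma\Sigma Qy^{(J)}.$$
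Sum the third identity and use $1/\alpha-q=\lambda$ to get
$$H\bar x-c=\alpha\gamma\,G^\top\Sigma Q\,y^{(J)}-x^{(J+1)}/\alpha.$$
Now (7) follows from $H\succeq\lambda I$, from (6), and from its analogue for the $y_u$. ∎

### A.2 Proof of Lemma 2

**Clipping.** Let $\bar Z$ be $Z$ clipped at $14$. We first show that

$$\mathbb E\exp\big(a\|Z-\bar Z\|\big)\le2e^{8a^2/d}.\tag{8}$$

Let $z_k$ be the Euclidean norm of the $k$ largest singular values of $Z$. It is the maximum of $\langle\Theta,Z\rangle$ over unit-norm $\Theta$ of rank at most $k$. The net in (F4) has at most $e^{11dk}$ points. The difference between such a $\Theta$ and its nearest net point is a sum of two matrices of rank at most $k$ and norm at most $\frac14$. Hence $z_k$ is at most twice the maximum over the net.

Diffuseness gives $\Pr(\langle\Theta,Z\rangle\ge t)\le e^{-dt^2/4}$ for unit-norm $\Theta$. Therefore
$$\Pr(z_k^2\ge v)\le e^{11dk-dv/16}.$$

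Suppose that $\|Z-\bar Z\|^2\ge v>0$ and that exactly $k$ singular values exceed $14$. Then $k\ge1$ and $z_k^2\ge196k+v$. Summing over $k$ gives
$$\Pr(\|Z-\bar Z\|^2\ge v)\le e^{-dv/16}\sum_{k\ge1}e^{-5dk/4}\le e^{-dv/16}.$$
So $\mathbb E\exp(d\|Z-\bar Z\|^2/32)\le2$. The inequality $az\le8a^2/d+dz^2/32$ now proves (8).

**Induction on $j$.** We have
$$\langle\Theta,M_j\cdots M_1Z\rangle\le\langle\Theta,M_j\cdots M_1\bar Z\rangle+a\|Z-\bar Z\|.$$
The last term depends only on $\omega_0$. It therefore suffices to bound the logarithm of
$$\Phi=\mathbb E\big[\exp\langle\Theta,M_j\cdots M_1\bar Z\rangle\,\big|\,\omega_0\big]$$
uniformly in $\omega_0$, and then to add $8a^2/d+\log2$. Fix $\omega_0$.

If $j=1$, then $\Theta$ is fixed and $\|\Theta\bar Z^\top\|\le14a$. Since $M_1$ is diffuse, $\log\Phi\le196a^2/d$, as required.

Let $j\ge2$. Take independent copies $\omega_1^{(1)},\dots,\omega_1^{(r)}$ of $\omega_1$. Let $\Theta^{\pi,i}$ be the output on copy $i$ when the first message is replaced by the string $\pi$. The true first message does not depend on $\omega_1$, so it is the same for all copies. Jensen's inequality over $\omega_2,\dots,\omega_j$ gives

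$$\Phi^r\le\sum_{\pi\in\{0,1\}^B}\mathbb E\exp\sum_{i=1}^r\big\langle\Theta^{\pi,i},M_j\cdots M_2M_1^{(i)}\bar Z\big\rangle.$$

Each summand is an instance of the lemma with $j-1$ players. The copies of $\omega_1$ form the public source, and the new input is
$$Z'=\tfrac1{14}\big[M_1^{(1)}\bar Z,\dots,M_1^{(r)}\bar Z\big].$$
This matrix has $hr$ columns. It is diffuse because the copies are independent and $\|\bar Z\|_{\rm op}\le14$. The messages have $rB$ bits, and the output $14[\Theta^{\pi,1},\dots,\Theta^{\pi,r}]$ has norm at most $14\sqrt r\,a$. By induction,

$$r\log\Phi\le B+196\cdot204^{j-1}\,ra^2/d+(j-2)B+j-1.$$

Divide by $r$ and add $8a^2/d+\log2$. ∎

### A.3 Unreachable Words

The *atoms* of a schedule are the classes of columns that belong to exactly the same blocks. There are at most $2^{KT}$ of them. Given $\eta>0$, assign to each schedule a fixed grouping that refines its atoms and has $w_g\le\eta$ for all $g$. For large $n$, at most $N=\lceil2/\eta\rceil+2^{KT}$ groups suffice.

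Whether $D\ge j$ depends only on the groups containing $i_1,\dots,i_j$. If it holds, call the corresponding word *reachable*. The reachable words of length $j$ have total weight $\Pr(D\ge j)$.

**Lemma 9.** *Fix $\zeta>0$ and a word $u=g_1\cdots g_j$ with distinct letters and $j\le J$. Suppose that a method has $B\le n^{1+1/(2J)}$ and always outputs $\|x\|\le3\sqrt R/\lambda$. Then, for large $n$,*
$$\Pr\big(\|G\|_{\rm op}\le L,\ u\text{ is unreachable},\ \langle x,x_u\rangle\ge\zeta R\big)\le e^{-\Omega(Rn)}.$$

*Proof.* Words of length one are reachable, so $j\ge2$. By conditioning on its random seed, we may assume that the method is deterministic. First fix a value $\pi$ of the schedule and advice for which $u$ is an unreachable word. Run steps 2 and 3 of Algorithm 1 with this value, whatever $A$ is.

**The target is a product.** Since the letters are distinct, (5) gives
$$X_u=(G_{g_j}^\top Q)(W_{j-1}Q)\cdots(W_2Q)\,G_{g_1},\qquad W_\ell=G_{g_\ell}G_{g_\ell}^\top-\gamma w_{g_\ell}I.$$
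Let $\omega_\ell=G_{g_\ell}$, and let $\bar G_\ell$ be this matrix clipped at $L$. Put
$$M_1=\bar G_1,\qquad M_\ell=\big(\bar G_\ell\bar G_\ell^\top-\mathbb E\,\bar G_\ell\bar G_\ell^\top\big)Q\quad(1<\ell<j),\qquad M_j=\bar G_j^\top Q.$$

These matrices are independent, centered, bounded in operator norm and $O(1)$-Lipschitz in $G$. By (F1), after division by a constant, they satisfy the hypotheses of Lemma 2 with $d=m+n$. Likewise, a matrix made of independent copies of $c$, with at most $d$ columns, is diffuse after division by a constant.

On $\{\|G\|_{\rm op}\le L\}$, fact (F2) gives $\|X_u-M_j\cdots M_1\|_{\rm op}=o(1)$. Also, $\|c\|^2\le2R$ except with probability $e^{-\Omega(Rn)}$. It therefore suffices to consider the event

$$(-1)^{j-1}\langle x,M_j\cdots M_1c\rangle\ge\zeta'R,\qquad \zeta'=\zeta\lambda^j/2.\tag{9}$$

**The method is a one-way protocol.** The word $u$ determines $D_1\le\dots\le D_T<j$. Assign worker $(t,k)$ to player $\ell(t,k)$, defined as the least $\ell>D_{t-1}$ with $I_{g_\ell}\not\subseteq S_{t,k}$. Then
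$$D_{t-1}+1\le\ell(t,k)\le D_t+1\le j.$$

Groups lie inside atoms, so this worker reads no column of $I_{g_{\ell(t,k)}}$. By the displayed inequalities, every worker of an earlier round is assigned to the same player or to an earlier one. Hence players $1,\dots,j$ can simulate the method in turn, each running its workers in round order. Player $j$ produces $x$. The labels and all columns outside the $j$ groups form $\omega_0$.

**Repetition.** Let $P_\pi(G)$ be the probability of (9) over $c$, and put $r=\lfloor(n/R)^{1/j}\rfloor$. Then $\mathbb E P_\pi(G)^r$ is the probability that (9) holds in $r$ runs with the same $G$ and independent labels.

Apply Lemma 2 to these runs together. The input has $h=rR$ columns and the messages have $rB$ bits. Take $\Theta$ proportional to the concatenated outputs. Markov's inequality gives

$$\mathbb EP_\pi(G)^r\le\inf_{s>0}\exp\big(-s\zeta'rR+C's^2rR/n+jB+j\big)=\exp\big(-\nu'rRn+jB+j\big)$$

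for constants $C',\nu'>0$.

**Preprocessing.** The actual value of $\pi$ depends only on $G$, and there are at most $2^{B+nKT}$ possibilities. The probability in question is thus at most

$$\mathbb E\max_\pi P_\pi(G)\le\Big(\sum_\pi\mathbb EP_\pi(G)^r\Big)^{1/r}\le\exp\Big(-\nu'Rn+\frac{(j+1)B+nKT+j}{r}\Big).$$

The last fraction is $o(n)$. ∎

### A.4 Proof of Theorem 1

Put $s^2=\alpha^2/(1-\theta)$, which lies between two positive constants. Among words of length at most $J$, let

- $x^+$ be the sum of $x_u$ over the reachable words;
- $x^-$ be the sum of $x_u$ over the unreachable words with distinct letters.

For each length, the words with a repeated letter have total weight at most $J^2\eta$.

Fix $\delta'>0$. Choose $J$ large, then $\eta$ small, and then $\zeta$ small. The grouping does not depend on $c$, so Lemma 8 applies to it. On the event of that lemma, (4), (6) and (7) show that each of the following holds up to an additive error $\delta'R$:

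$$\|x^\star\|^2\approx s^2R,\qquad \|x^-\|^2,\ \ \langle x^\star,x^-\rangle,\ \ \|x^\star-x^+\|^2\ \approx\ s^2V(\mathcal S)R.\tag{10}$$

**(a)** If $\operatorname{err}(x)<1$ and $\|c\|^2\le2R$, then $\|x\|\le2\|x^\star\|\le3\sqrt R/\lambda$. We may therefore replace larger outputs by zero.

Apply Lemma 9 to each of the boundedly many words, with $\zeta$ small enough. On $\mathcal G_n$, and outside an event of probability $O(e^{-\Omega(Rn)})$, both (10) and $\langle x,x^-\rangle\le\delta'R$ hold. Then

$$\|x^\star-x\|^2\ge2\langle x^\star-x,x^-\rangle-\|x^-\|^2\ge\big(s^2V(\mathcal S)-5\delta'\big)R.$$

For $\delta'$ small enough, this gives $\operatorname{err}(x)\ge V(\mathcal S)-\delta$. Choose $\nu\le1/(2J)$ smaller than the constants in the exponents.

**(b)** The workers write $(x_u,y_u)$ for every reachable word with $|u|\le J$, in the first round $t$ such that $D_t\ge|u|$. The prefix of length $D_{t-1}$, if nonempty, has already been written. The remaining letters lie in a single block of round $t$. By (5), appending a letter $g$ requires only $G_g=\Sigma^{-1/2}AE_g$, so the owner of that block can compute the pair.

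There are boundedly many words. With probability tending to one, the entries are bounded and all maps involved have bounded operator norm. Rounding each entry to a multiple of $1/n$ therefore uses $O(Rn\log n)$ bits and changes the result by $o(1)$. The method outputs $x^+$, and (10) completes the proof. ∎

### A.5 Proof of Corollary 3

There are at most $2^{nKT/b}$ schedules. For each of them, consider the non-adaptive method that follows the same rules with the blocks forced to that schedule. It agrees with the adaptive method whenever the latter selects that schedule. By Theorem 1(a), the failure probability is at most
$$\Pr(\mathcal G_n^c)+2^{nKT/b}e^{-\nu Rn},$$
which tends to zero. ∎

## Appendix B: Proofs for Section 5

### B.1 Proof of Proposition 5

**Static partition.** The first two blocks $A_1,A_2$ are $m\times2m$ matrices. Since $(\sqrt2-1)^2>1/6$, fact (F2) gives $A_kA_k^\top\succeq I/6$ for both, with probability tending to one. For a unit vector $v$, set
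$$z=(A_1^+v,-A_2^+v,0,\dots,0).$$
Then $Az=0$, so $z^\top Hz\le12\lambda$, while $z^\top H_{\mathcal P}z\ge2$. Hence $\rho\le6\lambda/K$.

**Repartitioning.** We show that the mean block inverse is close to a resolvent. An exact identity of this form is known for determinantal sampling (Mutný et al., 2020).

Let $\Gamma_S$ be $H_{SS}^{-1}$ padded with zeros, and let $\bar\Gamma_s$ be its mean over sets of size $s$. Take $s=n/K=2m$. Put $\tau_i=1/(\Gamma_S)_{ii}\le\|H\|_{\rm op}$ for $i\in S$, and $\tau_i=0$ otherwise. For $i\in S$, block inversion gives

$$\Gamma_S-\Gamma_{S\setminus i}=\tau_i\Gamma_Se_ie_i^\top\Gamma_S,\qquad (I-\Gamma_{S\setminus i}H)e_i=\tau_i\Gamma_Se_i.$$

Work on $\{\|G\|_{\rm op}\le L\}$. Averaging the first identity gives $\|\bar\Gamma_s-\bar\Gamma_{s-1}\|_{\rm op}=O(1/n)$. Since $(I-\Gamma_{S'}H)e_i=0$ for $i\in S'$, averaging the second gives

$$I-\bar\Gamma_{s-1}H=\frac{n-s+1}{s}\,\mathbb E_S\big[\Gamma_S\operatorname{diag}(\tau_i)\big].$$

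For $i\in S$, the entries $(\Gamma_S)_{ii}$ are $O(1)$-Lipschitz in $G$ and have a common mean, which we denote by $1/\tau$. At least half the eigenvalues of $H_{SS}$ equal $\lambda$, so $\tau\le2\lambda$. By (F1), a union bound over $i$ and Markov's inequality, $\mathbb E_S\max_{i\in S}|\tau_i-\tau|\to0$ in probability. Therefore
$$\bar\Gamma_s=\big(H+(K-1)\tau I\big)^{-1}+o(1)$$
in operator norm. Since $\mathbb E[H_{\mathcal P}^{-1}]=K\bar\Gamma_s$,

$$\rho\ge\frac{\lambda}{\lambda+(K-1)\tau}-o(1)\ge\frac1{2K-1}-o(1).$$

This exceeds $1/(2K)$ with probability tending to one. ∎

### B.2 Proof of Theorem 6

Let $F_t$ be the length of the longest prefix of a fresh index sequence that lies in one block of round $t$. Put $\psi=\min_t\mathbb E\theta^{F_t}$.

The time $D_{t-1}+1$ is a stopping time, so the indices after it are fresh. Conditionally on the past, $D_t-D_{t-1}$ is therefore stochastically at most $1+F_t$. Also, $D_1$ has the law of $F_1$. Hence
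$$V(\mathcal S)\ge\psi(\theta\psi)^{T-1}.$$

Now repeat a round that attains $\psi$, and write $F$ for its prefix length. In this static schedule, round $t+1$ passes position $D_t+1$, because the blocks cover $[n]$. By the end of round $t+2$, the longest single-block segment starting at $D_t+2$ has also been passed. So $D_{t+2}\ge D_t+1+F$, with $F$ independent of $D_t$. The value after $2T-1$ rounds is thus at most $\psi(\theta\psi)^{T-1}$.

For tightness, note that a run in a block of relative size $a$ contributes the factor
$$\phi(a)=\frac{\theta(1-a)}{1-a\theta}.$$
Under a static partition into two blocks, the runs alternate between the blocks. The value after $2T-2$ rounds is then
$$\big(\phi(p)\phi(1-p)\big)^{T-1}\ge\big(\theta^2p(1-p)\big)^{T-1}.$$

For the dynamic schedule, take $p\le\frac12$ and make the small blocks of consecutive rounds disjoint. Condition on the blocks used in earlier rounds and on the lengths of their runs. For $t\ge2$, the first index of round $t$ is then uniform on the complement of the block used in round $t-1$. It lies in the current small block with probability at most $2p$, and the same bound holds for $t=1$. Each round therefore contributes a factor of at most
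$$2p+\phi(1-p)\le\frac{3p}{1-\theta}.$$
The value is $O(p^T)$. ∎

### B.3 Proof of Corollary 7

A union bound gives $\Pr(F_t\ge j)\le\min(1,Ke^{-(1-p)j})$, so $\mathbb EF_t\le(1+\ln K)/(1-p)$. The comparison in Appendix B.2 yields
$$\mathbb ED\le\bar D:=\frac{T(2+\ln K)}{1-p}.$$
For balanced schedules we may instead take $\bar D=TK/(K-1)$.

By Jensen's inequality, every admissible schedule has $V(\mathcal S)\ge\theta^{\bar D}$. Theorem 1(a), applied with every $\delta>0$, forces $\theta^{\bar D}\le\epsilon$. The claim follows from $\ln(1/\theta)\le4/(\sqrt\kappa-1)$. ∎
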